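# Invexity Cannot Beat the ℓ₁ Threshold: A Sharp Limit on Global Optimality for Constrained Restoration Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex regularizers can restore a sparse signal from fewer measurements than the $\ell_1$-norm. Invexity has been proposed as a way to keep this advantage while excluding spurious local minimizers. We determine how far this idea can go in noiseless Gaussian compressive sensing. Suppose that $n/k$ is large and that there are $m\le(2-\gamma)k\log(n/k)$ measurements. We construct a distribution on $k$-sparse signals in $\mathbb R^n$ for which *every* regularizer leaves, with high probability, a local minimizer at constant relative distance from the signal. The regularizer must be chosen independently of the sensing matrix, and be lower semicontinuous, coercive and finite on a ball. It need not be separable, symmetric, smooth or computable. Since $\ell_1$ minimization succeeds with $(2+o(1))k\log(n/k)$ measurements, the best invex program and the best convex program have the same threshold, including the leading constant, throughout the range $k=o(n)$.

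## 1 Introduction

A restoration problem asks for an unknown signal $z\in\mathbb R^n$ from observations $y\in\mathbb R^m$ acquired through a matrix $A$. A standard formulation is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; g(x)\quad\text{subject to}\quad f(Ax-y)\le\epsilon, \tag{1}$$

with a regularizer $g$ and a fidelity term $f\ge0$. We study exact data, so $y=Az$ and $\epsilon=0$. For every fidelity term that vanishes only at the origin, (1) becomes

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; g(x)\quad\text{subject to}\quad Ax=Az. \tag{2}$$

Let $A$ be Gaussian and let $z$ be $k$-sparse, with $k\ll n$. The $\ell_1$-norm needs about $2k\log(n/k)$ measurements (Donoho & Tanner, 2009). Yet $2k$ measurements already determine $z$, and the global minimizer of an $\ell_p$-quasinorm recovers $z$ with a coefficient of $k\log(n/k)$ that vanishes as $p\to0$ (Chartrand & Staneva, 2008).

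Pinilla & Thiyagalingam (2024) propose to combine such gains with global optimality through *invexity*, the property that every critical point is a global minimizer. They construct large families of invex regularizers and fidelity terms. What matters for (2), however, is invexity of $g$ on the feasible set, and this does not follow from invexity on $\mathbb R^n$. Their proposal therefore raises a basic question. Is there any regularizer for which (2) is invex and recovers $z$ from substantially fewer measurements than the $\ell_1$-norm?

Existing lower bounds do not answer it (Table 1). Some concern only convex regularizers, and some concern a particular objective or a specially constructed matrix. Others concern a class of algorithms. For example, $2k\log(n/k)$ is the threshold of approximate message passing in the sparse limit (Reeves et al., 2019). Bounds on algorithms do not apply to invex programs, because an invex function may be hard to evaluate and may have extremely long descent paths. On the positive side, landscape guarantees for non-convex penalties use on the order of $k\log n$ measurements (Loh & Wainwright, 2017). To our knowledge, an invex program working with $O(k)$ Gaussian measurements had not been ruled out.

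**Table 1:** Limits for sparse restoration.

| Reference | Methods covered | Conclusion |
|---|---|---|
| Traonmilin et al. (2021) | convex regularizers | $\ell_1$ is optimal for criteria based on restricted isometry |
| Celentano & Montanari (2022) | convex penalties | error lower bounds for $m$ proportional to $n$ |
| Zhang et al. (2017) | separable penalties | bad local minima for constructed matrices |
| Gamarnik & Zadik (2022) | least squares on binary vectors | overlap gap below $ck\log n$ |
| Bandeira et al. (2022) | low-degree tests | detection barrier, with constant 2 for $k=n^{o(1)}$ |
| **This work** | **all regularizers in (2)** | **threshold $2k\log(n/k)$ for all $k=o(n)$** |

Our contributions are the following.

- We show that if (2) has no distant local minimizer, then the minimizer of $g$ on a random hyperplane section of the feasible set must correlate with the signal (Lemma 1).
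- We construct sections that carry little information about the signal. For any signal distribution, this reduces lower bounds on landscapes to lower bounds on estimation (Theorems 3 and 4).
- We prove that $2k\log(n/k)$ is the sharp threshold over all regularizers (Theorem 5 and Corollary 1). The lower bound holds even when recovery is required only for one typical signal.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $P_L$ for the orthogonal projection onto a subspace $L$. Logarithms are natural. A Gaussian matrix has independent $\mathcal N(0,1)$ entries, and $\chi_d$ is the norm of a standard Gaussian vector in $\mathbb R^d$. The feasible set of (2) is $V=z+\ker A$.

**Definition 1.** A *regularizer* is a lower semicontinuous function $g:\mathbb R^n\to(-\infty,\infty]$ that has bounded sublevel sets and is finite on $\{\|x\|\le3\}$.

The value $+\infty$ allows side constraints. In particular, bounded penalties such as MCP and SCAD are covered once the search is restricted to a ball of any radius $R\ge3$.

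**Definition 2.** A *local minimizer* of (2) is a point of $V$ at which $g|_V$ has a finite local minimum. The instance $(A,z)$ is *benign* for $g$ if every local minimizer $x$ satisfies $\|x-z\|\le1/2$.

Our signals will have norm close to one, so this asks only for rough recovery. The link with invexity is the following characterization.

**Theorem 1** (Mishra & Giorgi, 2008, Theorem 4.33). A locally Lipschitz function is invex if and only if each of its critical points is a global minimizer.

Thus, if $g|_V$ is invex and its global minimizer is $z$, the instance is benign. We also recall the convex benchmark.

**Theorem 2** (Chandrasekaran et al., 2012, Corollary 3.3 and Proposition 3.10). Let $z$ be $k$-sparse, let $A$ be Gaussian, and put $\omega^2=2k\log(n/k)+\frac54k$. If $m\ge\omega^2+1$, then $z$ is the unique solution of (2) for $g=\|\cdot\|_1$ with probability at least $1-\exp(-\frac12(\mathbb E\chi_m-\omega)^2)$.

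## 3 Slicing the Feasible Set

Throughout the rest of the paper $m\ge100$. Whenever $A$ is random, it is Gaussian and independent of $z$.

### 3.1 Random Slices of Benign Instances

The following lemma contains everything that we use about the regularizer (see Appendix A for the proof).

**Lemma 1.** Fix an instance $(A,z)$ that is benign for a regularizer $g$. Suppose that the projection of $z$ onto the row space of $A$ has norm at most $\|z\|/2$. Let $e$ be a unit vector with $\|z-e\|\le1/10$.

Let $\Gamma$ be a centered Gaussian random affine function on $\mathbb R^n$ whose standard deviation satisfies $\sigma(x)\le\|x-z\|$. Let $\rho\sim\chi_d$ be independent of $\Gamma$, with $m/2\le d\le m+1$. Put
$$U=\{x\in V:\ \rho\langle e,x\rangle+\Gamma(x)=0\}.$$
With probability at least $1/100$, $g$ attains a finite minimum on $U$, and every minimizer $\bar x$ satisfies
$$\langle e,\bar x\rangle\ge\sigma(\bar x)/\sqrt m. \tag{3}$$

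The point $\bar x$ depends only on the set $U$, however complicated $g$ may be. If $U$ does not reveal the direction of $z$, then (3) is unlikely, so the instance is unlikely to be benign.

### 3.2 From Restoration to Denoising

Our first slice reveals no more than one observation of $z$ in Gaussian noise, at a signal-to-noise ratio of about $m$.

**Theorem 3.** Let $z$ be any random unit vector. Let $Y=\theta z+h$, where $\theta>0$ and $h\sim\mathcal N(0,I_n)$ is independent of $z$. For every regularizer,
$$\mathbb P(\text{benign})\le\frac{4m}{n}+100\,\mathbb P(\chi_{m+1}>\theta)+100(m+1)\,\mathbb E\big\|\mathbb E[zz^T\mid Y]\big\|.$$

The proof is in Appendix B. This bound gives the sharp constant for very sparse signals. It is not enough for larger $k$. There the posterior mean of $z$ is small, but much longer than $1/\sqrt m$, and $\bar x$ could satisfy (3) by aligning with it.

### 3.3 Adaptive Slices

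To remove that possibility, we make the slice parallel to a subspace that nearly contains the posterior mean. This reveals more about $z$ and moves the posterior mean, so the subspace is built in rounds.

**Definition 3.** Let $z\neq0$ be random. A *transcript* $T_0,T_1,\dots$ is generated as follows, starting from $A_0=A$ and $L_0=\{0\}$.

- In round $0$, put $r_0=Az/\|Az\|$. Record $t_0=\|Az\|$ and $a_0=A^Tr_0$.
- In round $j\ge1$, choose a unit vector $v_j\perp L_{j-1}$ as a function of $T_{j-1}$. Put $L_j=L_{j-1}+\mathbb Rv_j$ and $r_j=A_jv_j/\|A_jv_j\|$. Record $a_j=A_j^Tr_j$.

In each round, $A_{j+1}$ is the projection of $A_j$ onto $r_j^\perp$, written in an orthonormal basis of $r_j^\perp$. It has $m-j-1$ rows and is not recorded. A round may end with finitely many yes/no questions about $z$, each chosen from what has been recorded so far. The record after round $j$, including the answers, is $T_j$. If $z\in L_j$, we record $a_j=0$ instead.

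Write $z_j=P_{L_j^\perp}z$. Let $\mathcal E_j$ be the event that $z_j\ne0$ and $\big\|z-z_j/\|z_j\|\big\|\le1/10$. Define
$$\kappa_j=\sup\big\{\mathbb E\big[\,|\langle v,z\rangle|\ \big|\ T_j\big]:\ v\perp L_j,\ \|v\|=1\big\}.$$

**Theorem 4.** For every transcript, every $j\le m/2$ and every regularizer,
$$\mathbb P(\text{benign})\le\frac{4m}{n}+\mathbb P(\mathcal E_j^c)+100\,\mathbb E\min\{1,2\sqrt m\,\kappa_j\}.$$

The key is a slice that is exactly independent of $z$ given $T_j$ (see Appendix C). Conditioning a Gaussian matrix on adaptive products is a standard tool for message passing and query lower bounds (Bayati & Montanari, 2011; Bolthausen, 2014; Simchowitz et al., 2018). Here the products are chosen by the proof, and no restriction is placed on how (2) is solved.

## 4 Applications

### 4.1 Compressive Signal Restoration

We now state the main result.

**Theorem 5.** For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Suppose that
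$$n/k\ge C_\gamma,\qquad 100\le m\le(2-\gamma)\,k\log(n/k).$$
Then there is a distribution $\pi$ on $k$-sparse vectors with $1\le\|z\|\le1+\gamma$ such that, for every regularizer $g$,
$$\mathbb P_{z\sim\pi,\,A}\big(\text{program (2) has a local minimizer }x\text{ with }\|x-z\|>1/2\big)\ge1-\gamma.$$

The distribution does not depend on $g$, so the regularizer may be designed for it or learned from it. Its signals have one equal positive entry in each of several blocks. When $m$ is large, they also have $o(k)$ small Gaussian entries in known positions. The proof is in Appendix D.

Let $m_{\rm inv}(n,k)$ be the least $m\ge100$ for which some regularizer has the following property: for each $k$-sparse $z$, with probability at least $1/2$, the function $g|_V$ is invex and has $z$ as its unique minimizer.

**Corollary 1.** As $n/k\to\infty$, uniformly in $k\ge1$,
$$m_{\rm inv}(n,k)=(2+o(1))\,k\log(n/k),$$
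and the $\ell_1$-norm attains this value.

The lower bound follows from Theorems 1 and 5, and the upper bound from Theorem 2. The probability $1/2$ can be replaced by any fixed number in $(0,1)$.

### 4.2 Admissible Regularizers

Theorem 5 applies to every continuous coercive admissible function of Pinilla & Thiyagalingam (2024), paired with any admissible fidelity term at $\epsilon=0$. This includes the $\ell_p$, log-sum and $LL_p$ penalties.

For example, Chartrand & Staneva (2008) prove exact recovery by the global minimizer of $\|x\|_p^p$ when $m\ge C_1k+pC_2k\log(n/k)$, with $C_1,C_2$ bounded as $p\to0$. For small $p$ and large $n/k$, this is well below our threshold. In the intervening range the global minimizer is correct, but for the signals of Theorem 5 there are distant local minimizers with high probability. No redesign of the penalty can remove them.

## 5 Discussion, Limitations and Conclusions

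In noiseless Gaussian compressive sensing with $k=o(n)$, requiring a benign landscape removes the entire leading-order advantage of non-convex regularization.

Over-parametrization does not change this conclusion. Consider minimizing $g(\zeta)$ subject to $AX(\zeta)=y$, where $X$ is a continuous map on a Euclidean space. Assume that $g$ is lower semicontinuous with bounded sublevel sets, and that $X(\{g<\infty\})$ contains the ball of radius 3. Our proofs apply after each set is replaced by its preimage under $X$.

The result has several limitations. It identifies only the leading term, so improvements at fixed $k/n$ remain possible. It treats the equality-constrained program and Gaussian matrices, and makes no claim about penalized programs or reconstruction quality under noise. Finally, the regularizer must not depend on $A$. Some such restriction is necessary, since for any decoder $\Delta$ the function $\|x-\Delta(Ax)\|^2$ is convex on every feasible set.

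## References

A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

R. Chartrand and V. Staneva. Restricted isometry properties and nonconvex compressive sensing. *Inverse Problems*, 2008.

D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

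D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.*, 2022.

P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.*, 2017.

S. K. Mishra and G. Giorgi. *Invexity and Optimization*. Springer, 2008.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

S. Pinilla and J. Thiyagalingam. Global optimality for non-linear constrained restoration problems via invexity. *ICLR*, 2024.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

G. Reeves, J. Xu and I. Zadik. All-or-nothing phenomena: From single-letter to high dimensions. *IEEE CAMSAP*, 2019.

M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

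V. Thoma, Z. Shen and N. He. On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045, 2026.

Y. Traonmilin, R. Gribonval and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.

Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.*, 2017.

## A Proof of Lemma 1

*Proof.* Let $\mathcal B$ be the closed ball of radius $1/2$ around $z$. Every $x\in\mathcal B$ satisfies
$$\langle e,x\rangle\ge0.4,\qquad\sigma(x)\le1/2. \tag{4}$$
Define the closed set
$$K=\{x\in V:\ \langle e,x\rangle\le\sigma(x)/\sqrt m\}.$$
By (4), $K$ is disjoint from $\mathcal B$.

Let $e'=P_{\ker A}e$. The projection of $e$ onto the row space has norm at most $0.65$, so $\|e'\|\ge3/4$. The point $z-\langle e,z\rangle e'/\|e'\|^2$ is feasible, is orthogonal to $e$, and has norm less than 3. Hence $g$ attains a finite minimum $\tau$ on $K$, at some point $x^*$.

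Let $\mathcal C$ be the connected component of $x^*$ in the compact set $S=\{x\in V:g(x)\le\tau\}$. We claim that $\mathcal C$ meets $\mathcal B$. (See Thoma et al. (2026) for related connectedness results for invex functions.)

Suppose that it does not. In a compact metric space, a component is the intersection of the clopen sets containing it. By compactness, some clopen subset $S'$ of $S$ contains $\mathcal C$ and misses $\mathcal B$. A minimizer of $g$ on $S'$ is a local minimizer of (2), because nearby feasible points either lie in $S'$ or have $g>\tau$. This contradicts benignness. We can therefore fix $x^\circ\in\mathcal C\cap\mathcal B$.

Put $\psi(x)=\rho\langle e,x\rangle+\Gamma(x)$. The points $x^*$ and $x^\circ$ do not depend on $\psi$. By Chebyshev's and Markov's inequalities, $\sqrt m/2\le\rho\le2\sqrt m$ with probability at least $1/2$. Given such a $\rho$, and with $\Phi$ the standard normal distribution function,
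$$\mathbb P(\psi(x^*)\le0)\ge\Phi(-2),\qquad\mathbb P(\psi(x^\circ)<0)\le\Phi(-0.4\sqrt m)\le\Phi(-4).$$
So $\psi(x^*)\le0\le\psi(x^\circ)$ with probability at least $\frac12(\Phi(-2)-\Phi(-4))>1/100$.

On this event, $\psi$ vanishes somewhere on the connected set $\mathcal C$. Thus $g$ attains its minimum on $U$, and every minimizer $\bar x$ has $g(\bar x)\le\tau$. If (3) failed, $\bar x$ would lie in the interior of $K$ relative to $V$. It would then be a local minimizer of (2) outside $\mathcal B$, which is impossible. □

In Appendices B and C, $\bar x$ is a measurable selection from $\arg\min_Ug$, chosen as a function of the affine set $U$. Unit vectors defined from $\bar x$ are given arbitrary values, depending only on the data in their definition, where they are undefined.

## B Proof of Theorem 3

*Proof.* Let $\bar A\in\mathbb R^{(m+1)\times n}$ and $w\in\mathbb R^{m+1}$ be Gaussian, independent of each other and of $z$. Let the rows of $O_w$ form an orthonormal basis of $w^\perp$. Put
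$$A=O_w\bar A,\qquad h'=\bar A^Tw/\|w\|,\qquad\rho=\|w\|.$$
Then $A,h',\rho,z$ are independent, $A$ and $h'$ are Gaussian, and $\rho\sim\chi_{m+1}$.

We apply Lemma 1 with $e=z$ and $\Gamma(x)=\langle h',x-z\rangle$, so that $\sigma(x)=\|x-z\|$. By Markov's inequality, the row space hypothesis fails with probability at most $4m/n$. Inequality (3) forces $\bar x\ne0$. Since $\|\bar x-z\|^2\ge\|\bar x\|^2-\langle z,\bar x\rangle^2$, it also gives $\langle z,\bar v\rangle^2\ge1/(m+1)$ for $\bar v=\bar x/\|\bar x\|$. Therefore
$$\mathbb P(\text{benign})\le\frac{4m}n+100\,\mathbb P\Big(\langle z,\bar v\rangle^2\ge\frac1{m+1}\Big). \tag{5}$$

Now put $B=\bar A+wz^T$ and $u=\bar Az$. Then
$$Bx-u=\bar A(x-z)+w\langle z,x\rangle.$$
Its component in $w^\perp$ is $A(x-z)$, and its component along $w$ is $\Gamma(x)+\rho\langle z,x\rangle$. Hence $U=\{x:Bx=u\}$, and $\bar v$ is a function of $(B,u)$. Moreover,
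$$B=G+uz^T,\qquad G=\bar A(I-zz^T)+wz^T,$$
where $G$ and $u$ are Gaussian and $G,u,z$ are independent.

Fix $u$ with $\|u\|\le\theta$. The matrix $B$ can be generated by adding to $uY^T/\theta$ an independent matrix with independent $\mathcal N(0,I-uu^T/\theta^2)$ columns. In this realization $\bar v$ is independent of $z$ given $Y$, so
$$\mathbb E[\langle z,\bar v\rangle^2\mid u]\le\mathbb E\big\|\mathbb E[zz^T\mid Y]\big\|.$$
Markov's inequality and (5) complete the proof. □

## C Proof of Theorem 4

*Proof.* We first describe the conditional law of the unrecorded rows:

> Given $(z,T_j)$ with $z\notin L_j$, the rows of $A_{j+1}$ are independent standard Gaussian vectors in $(L_j+\mathbb Rz)^\perp$.

This follows by induction. The image of a vector under a Gaussian matrix is independent of the restriction of the matrix to the orthogonal complement of that vector. Rotating the image onto one coordinate axis leaves that restriction Gaussian. The answers to questions are functions of $z$ and of the earlier record, so they do not affect this conditional law.

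The event $z\notin L_j$ is determined by $T_j$, and we work on it. We have
$$V=\{x:\ \langle a_0,x\rangle=t_0,\ \ \langle a_i,x\rangle=0\ (1\le i\le j),\ \ A_{j+1}x=0\}.$$
For $i\ge1$, we have $a_i\perp L_{i-1}$ and $\langle a_i,v_i\rangle>0$. The equations $\langle a_i,x\rangle=0$ thus form a nonsingular triangular system on $L_j$. Since $t_0>0$, it follows that
$$V\cap L_j=\emptyset. \tag{6}$$

Put $e=z_j/\|z_j\|$. Using fresh randomness, draw a standard Gaussian vector $h'$ in $(L_j+\mathbb Rz)^\perp$ and an independent $\rho\sim\chi_{m-j}$. Let $\Gamma(x)=\langle h',x\rangle$, and let $U$ be the resulting slice. Its standard deviation satisfies
$$\sigma(x)^2=\|P_{L_j^\perp}x\|^2-\langle e,x\rangle^2\le\|x-z\|^2.$$

Consider a matrix $G$ with $m-j$ independent standard Gaussian rows in $L_j^\perp$. Rotate it on the left so that $Ge$ points along the last axis. The result has the same law as $A_{j+1}$ with the row $\rho e+h'$ appended. Therefore, given $(z,T_j)$, the subspace
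$$\ker A_{j+1}\cap(\rho e+h')^\perp$$
has the law of $\ker G$, which does not depend on $z$. Hence $U$ is independent of $z$ given $T_j$. So is
$$\bar v=P_{L_j^\perp}\bar x/\|P_{L_j^\perp}\bar x\|,$$
whose denominator is nonzero by (6).

On $\mathcal E_j$ we have $\|z_j\|=\langle e,z\rangle\ge0.9$. Inequality (3) then implies
$$\langle\bar v,z\rangle=\|z_j\|\langle\bar v,e\rangle\ge\frac{0.9}{\sqrt{m+1}}\ge\frac1{2\sqrt m}.$$
Given $T_j$, the event $\langle\bar v,z\rangle\ge1/(2\sqrt m)$ has probability at most $\min\{1,2\sqrt m\,\kappa_j\}$. Apply Lemma 1 conditionally on $(A,z)$, as in (5). □

## D Proof of Theorem 5

Put $\ell=\lfloor n/k\rfloor$ and $\Lambda=\log\ell$. Asymptotic notation refers to $\ell\to\infty$. It is uniform in $n,k,m,g$, and its constants may depend on $\gamma$. Note that $m/n=o(1)$. We will construct $z$ with $\mathbb P(\text{benign})=o(1)$.

### D.1 Block Signals in Gaussian Noise

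Take $k$ disjoint blocks of $\ell$ coordinates. Let $b$ have one entry equal to $1/\sqrt k$ in each block, at independent uniform positions, and zeros elsewhere. Put
$$\theta^2=(2-\gamma/2)k\Lambda,\qquad Y=\theta b+h.$$
Given $Y$, the positions remain independent. Let $M_r$ be the largest posterior probability of a position in block $r$. The $M_r$ are independent and identically distributed. Write $p=\mathbb EM_r$.

**Lemma 2.** There is $c=c(\gamma)>0$ such that $p\le\ell^{-c}$ for large $\ell$. Moreover, suppose that a list of at most $M$ sets, each containing $s$ coordinates, is generated from $Y$ and independent randomness. The probability that some listed set is contained in $\operatorname{supp}b$ is at most $M(3kp/s)^s$.

*Proof.* The number $p$ is the probability that the true position has the largest entry of $Y$ in its block. Put $\lambda=\theta/\sqrt k$ and $t=\sqrt{(2-\gamma/4)\Lambda}$. Then
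$$p\le\Phi(\lambda-t)+\exp\big(-(\ell-1)\Phi(-t)\big).$$
Here $(t-\lambda)^2$ is a positive multiple of $\Lambda$, and $\ell\,\Phi(-t)=\ell^{\gamma/8-o(1)}$. This proves the first claim.

Given $Y$, any set of $s$ coordinates is contained in the support with probability at most $\sum_{|I|=s}\prod_{r\in I}M_r$. The expectation of this sum is $\binom ksp^s\le(3kp/s)^s$. A union bound proves the second claim. □

### D.2 The Case $m\le\Lambda^7$

Take $z=b$, and let $b'$ be a conditionally independent sample from the posterior given $Y$. Since $0\le\langle b,b'\rangle\le1$, bounding the operator norm by the Frobenius norm gives
$$\mathbb E\big\|\mathbb E[bb^T\mid Y]\big\|\le\big(\mathbb E\langle b,b'\rangle^2\big)^{1/2}\le\big(\mathbb E\langle b,b'\rangle\big)^{1/2}\le\sqrt p.$$
We have $m\sqrt p=o(1)$ and $\theta-\sqrt{m+1}\to\infty$. Theorem 3 yields $\mathbb P(\text{benign})=o(1)$.

### D.3 The Signal and the Transcript for $m>\Lambda^7$

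Keep $\ell$ fixed. Replace $k$ by $\min\{m,\lfloor(1-\gamma/4)k\rfloor\}$, and then replace $\gamma$ by $\gamma/4$. For large $\ell$, the new parameters satisfy
$$\Lambda^5\le k\le m\le(2-\gamma)k\Lambda. \tag{7}$$
Define $b,\theta,Y$ as in D.1 with these parameters, and set
$$J=\lfloor k/\Lambda\rfloor,\quad N=\lceil J\Lambda^{-3/4}\rceil,\quad\nu=\Lambda^{-2},\quad p_0=\Lambda^{-4},\quad\eta=\gamma/100.$$

Let $W$ be the span of $4J$ coordinates outside the blocks. Let $\xi\sim\mathcal N(0,\frac{\nu^2}{4J}P_W)$ be independent of $b$, and take
$$z=b+\xi.$$
Because $J=o(k)$, these coordinates exist and $z$ has at most the original sparsity. The role of $\xi$ is to prevent a few exact linear equations from identifying the discrete vector $b$.

Write $\mu_j=\mathbb E[z\mid T_j]$. Let $w_j$ be a unit vector maximizing $\mathbb E[\,|\langle w,z-\mu_j\rangle|\mid T_j]$. We run rounds $0,\dots,J$ of Definition 3 with the following rules.

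1. For $j\ge1$, choose $v_j$ so that $\mu_{j-1}\in L_j$.
2. For $j\ge1$, after recording $a_j$, ask whether $\langle w_{j-1},z-\mu_{j-1}\rangle\ge0$.
3. End every round, including round 0, as follows. While some block coordinate not yet asked about has posterior probability greater than $p_0$ of lying in $\operatorname{supp}b$, ask whether it does.

Call a positive answer in rule 3 a *confirmation*. Let $N_j$ be the number of confirmations in $T_j$.

### D.4 Some Round Has Small $\kappa_j$

The next argument uses the entropy increment idea behind pinning and correlation rounding (Montanari, 2008; Raghavendra & Tan, 2012).

**Lemma 3.** There is a deterministic $j\in\{1,\dots,J-1\}$ with $\sqrt m\,\mathbb E[\kappa_j\mathbf 1\{N_j<N\}]=o(1)$.

*Proof.* Put $D_j=\|\mu_j-\mu_{j-1}\|$. By rule 1, $|\langle v,\mu_j\rangle|\le D_j$ for every unit vector $v\perp L_j$. By rule 2, the sign $s_j$ of $\langle w_j,z-\mu_j\rangle$ is recorded in $T_{j+1}$. Hence
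$$\mathbb E\big[|\langle w_j,z-\mu_j\rangle|\ \big|\ T_j\big]=\mathbb E\big[s_j\langle w_j,\mu_{j+1}-\mu_j\rangle\ \big|\ T_j\big]\le\mathbb E[D_{j+1}\mid T_j].$$
It follows that
$$\kappa_j\le D_j+\mathbb E[D_{j+1}\mid T_j]. \tag{8}$$

Let $R_j$ be the norm of $\mu_j-\mu_{j-1}$ on the coordinates not confirmed in $T_j$. Each newly confirmed coordinate contributes at most $1/k$ to $D_j^2$, and each previously confirmed one contributes zero. So
$$D_j\le\sqrt{(N_j-N_{j-1})/k}+R_j. \tag{9}$$

For an unconfirmed block coordinate, the posterior probabilities $q,q'$ under $T_j,T_{j-1}$ are both at most $p_0$. Thus
$$(q-q')^2\le4p_0(\sqrt q-\sqrt{q'})^2.$$
Within a block, $\sum(\sqrt q-\sqrt{q'})^2$ is at most the Kullback–Leibler divergence of the new posterior from the old one. The expected divergences sum over the rounds to at most the entropy $\Lambda$ of the position. On $W$, the squared martingale increments have total expectation at most $\mathbb E\|\xi\|^2=\nu^2$. Therefore
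$$\sum_{j=1}^J\mathbb ER_j^2\le4p_0\Lambda+\nu^2\le5\Lambda^{-3}. \tag{10}$$

Now sum the first term of (9) over the rounds with $N_{j-1}<N$. The rounds with $N_j<N$ contribute at most $N/\sqrt k$, because the increments of $N_j$ are integers. There is at most one other round, and it contributes at most 1. By (8)–(10) and the Cauchy–Schwarz inequality,
$$\frac{\sqrt m}{J-1}\sum_{j=1}^{J-1}\mathbb E[\kappa_j\mathbf 1\{N_j<N\}]\le\frac{2\sqrt m}{J-1}\Big(\frac N{\sqrt k}+1+\sqrt{5J\Lambda^{-3}}\Big).$$
By (7), the three resulting terms are $O(\Lambda^{-1/4})$, $O(\Lambda^{-1})$ and $O(\Lambda^{-1/2})$. □

### D.5 The Transcript Reveals Little

**Lemma 4.** With probability $1-o(1)$, we have $N_J<N$ and $\|P_{L_J}z\|\le\eta$.

*Proof.* We compare the transcript with a reference transcript that can be generated from $Y$.

**Step 1: the law of the recorded rows.** Put $c_i=P_{L_i^\perp}a_i$, and put $t_i=\langle a_i,v_i\rangle$ for $i\ge1$. Recording a row amounts to recording $(t_i,c_i)$.

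Suppose that $z\notin L_i$. For $i\geq 1$, the projection of $v_i$ onto $(L_{i-1}+\mathbb Rz)^\perp$ is $v_i-\langle v_i,z\rangle z_{i-1}/\|z_{i-1}\|^2$, and its norm is $\|z_i\|/\|z_{i-1}\|$. The conditional law in Appendix C therefore gives
$$c_i=\beta_iz_i+h_i,\qquad t_i=\rho_i\frac{\|z_i\|}{\|z_{i-1}\|},\qquad\beta_i=-\frac{\rho_i\langle v_i,z\rangle}{\|z_{i-1}\|\|z_i\|}. \tag{11}$$
Given $z$ and the past, $\rho_i\sim\chi_{m-i}$, and $h_i$ is an independent standard Gaussian vector in $(L_i+\mathbb Rz)^\perp$. For $i=0$, the formula for $c_0$ holds with $\beta_0=\rho_0/\|z\|$ and $t_0=\rho_0\|z\|$.

Put $y_0=t_0$ and $y_i=0$ for $i\ge1$. Given also $t_i$, the law of $c_i$ relative to standard Gaussian measure on $L_i^\perp$ is
$$\sqrt{2\pi}\,\|z_i\|\exp\big(\tfrac12\beta_i^2\|z_i\|^2\big)\,\delta\big(\langle a_i,z\rangle-y_i\big). \tag{12}$$
Here $\delta$ denotes surface measure on the zero set of its argument, divided by the norm of the gradient.

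**Step 2: a regular event.** Let $d_i$ be the distance of $P_Wa_i$ from the span of $P_Wa_0,\dots,P_Wa_{i-1}$. Let $\mathcal R$ be the event that the following hold, where $i$ ranges over the rounds with $z\notin L_i$:

- (a) $\|\xi\|\le2\nu$.
- (b) $\sum_i(\rho_i-\sqrt{m-i})^2\le\eta^2m$ and $\sum_i\langle h_i,\xi\rangle^2\le m\nu^2$.
- (c) $d_i^2\ge J$ for all $i$.
- (d) At most $N/p_0^2$ questions are asked under rule 3 while there are fewer than $N$ confirmations.

We claim that $\mathbb P(\mathcal R)=1-o(1)$. Part (a) follows from Gaussian concentration. Part (b) follows from Markov's inequality: the expectations are at most $2(J+1)$ and $(J+1)\nu^2$, and $J=o(m)$.

For (c), $d_i$ is at least the norm of the projection of $h_i$ onto
$$W\cap\big(L_i+\mathbb Rz+\operatorname{span}(a_0,\dots,a_{i-1})\big)^\perp.$$
This space has dimension at least $2J-1$, so $\mathbb P(d_i^2<J)\le e^{-\Omega(J)}$.

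For (d), each question is answered positively with conditional probability greater than $p_0$. The expected number of questions counted is thus at most $N/p_0$, and Markov's inequality applies.

**Step 3: the first failure.** Fix $0\le j\le J$. Let $\mathcal F_j$ be the event that round $j$ begins with fewer than $N$ confirmations, that $\|P_{L_j}z\|\le\eta$, and that one of the following occurs:

- the $N$-th confirmation takes place in round $j$;
- it does not, $j<J$, and $\|P_{L_{j+1}}z\|>\eta$.

If the conclusion of the lemma fails, some $\mathcal F_j$ occurs. Let $T$ be the record stopped at the end of round $j$ or at the $N$-th confirmation, whichever comes first. In the second case above, $L_{j+1}$ is a function of $T$.

On $\mathcal F_j\cap\mathcal R$, the pair $(b,T)$ belongs to the following set $\mathcal H$: either $T$ lists $N$ confirmed coordinates that all lie in $\operatorname{supp}b$, or $\|P_{L_{j+1}}b\|>\eta/2$.

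On the same event, $1-\eta^2\le\|z_i\|^2\le2$ and $\rho_i\le(1+\eta)\sqrt m$ for $i\le j$. For $i\ge1$, formula (11) gives $\beta_i^2=\rho_i^2(\|z_i\|^{-2}-\|z_{i-1}\|^{-2})$. Bounding each $\rho_i$ and telescoping, we obtain
$$\sum_{i=0}^j\beta_i^2\le\frac{(1+\eta)^2m}{\|z_j\|^2}\le\frac{1+\eta}{1-\eta}\,m\le\theta^2. \tag{13}$$
This is where the constant 2 enters.

**Step 4: a reference transcript.** Define a sub-probability law $\mathbb Q$ for $(b,T)$ as follows. Draw $b$ as before. Independently draw integers $q_0,\dots,q_j$, each with probability proportional to $1/(1+q_i^2)$. Discard the run if $\sum q_i^2>\theta^2$.

Choose subspaces and questions by the same functions of the record as before, extended arbitrarily where they are undefined. Generate the entries of the record with fresh randomness:

- $t_i-\sqrt{m-i}$ is standard Cauchy;
- $c_i=P_{L_i^\perp}(q_ib+h_i')$, with $h_i'\sim\mathcal N(0,I_n)$;
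- answers under rule 2 are fair coins;
- answers under rule 3 are positive with probability $p_0^2$.

Because $\sum q_i^2\le\theta^2$, the vectors $q_ib+h_i'$ can be generated jointly from $Y$ and independent noise, as in Appendix B. Thus Lemma 2 applies under $\mathbb Q$. The first alternative in $\mathcal H$ has probability at most
$$(3kp/N)^N=e^{-\Omega(N\Lambda)}.$$

For the second alternative, take a $1/2$-net of the unit sphere of $L_{j+1}$ with at most $5^J$ points. Some point $v$ of the net has $\langle v,b\rangle\ge\eta/4$. The set
$$I_v=\{i:|v[i]|\ge\eta/(8\sqrt k)\}$$
has at most $64k/\eta^2$ elements. Its complement contributes at most $\eta/8$ to $\langle v,b\rangle$. By the Cauchy–Schwarz inequality, $I_v$ contains at least $s=\lceil\eta^2k/64\rceil$ support coordinates.

List all subsets of size $s$ of all the sets $I_v$. The list has length $e^{O(k)}$, so Lemma 2 bounds this alternative by $e^{-\Omega(k\Lambda)}$. Altogether,
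$$\mathbb Q(\mathcal H)\le\exp\big(-\Omega(J\Lambda^{1/4})\big). \tag{14}$$

**Step 5: comparison of densities.** Work on $\mathcal F_j\cap\mathcal R$, and let $q_i$ be $\beta_i$ rounded toward zero. By (13), this sequence is not discarded under $\mathbb Q$. We bound the $\mathbb Q$-density of $T$ from below by the contribution of this one sequence.

By the arithmetic–geometric mean inequality and $m/J=O(\Lambda^2)$, the sequence has probability at least $e^{-O(J\log\Lambda)}$.

The true conditional density of each $t_i$ is bounded by an absolute constant. Also $|t_i-\rho_i|\le2|\beta_i|$, so $\sum_i(t_i-\sqrt{m-i})^2=O(m)$. The same inequality shows that the product of the Cauchy densities is at least $e^{-O(J\log\Lambda)}$.

By (d), the answers have $\mathbb Q$-probability at least
$$2^{-J}p_0^{2N}(1-p_0^2)^{N/p_0^2}=e^{-O(J\log\Lambda)}.$$

Relative to Gaussian measure on $L_i^\perp$, the reference density of $c_i$ is
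$$\exp\big(q_i\langle c_i,b\rangle-\tfrac12q_i^2\|P_{L_i^\perp}b\|^2\big).$$
Since $\langle c_i,z\rangle=\beta_i\|z_i\|^2$, the exponent in (12) exceeds this exponent by
$$\tfrac12(\beta_i-q_i)^2\|z_i\|^2+q_i\langle c_i,\xi\rangle+\tfrac12q_i^2\big(\|P_{L_i^\perp}b\|^2-\|z_i\|^2\big).$$
By (a), (b), (11), (13) and the Cauchy–Schwarz inequality, these differences sum to $O(J+m\nu)=O(J)$.

Let $\varphi$ be the density of $\xi$. We have shown that, on $\mathcal F_j\cap\mathcal R$,
$$\mathbb P(db,d\xi,dT)\le e^{O(J\log\Lambda)}\;\mathbb Q(db,dT)\;\varphi(\xi)\prod_{i=0}^j\delta\big(\langle a_i,b+\xi\rangle-y_i\big)\,d\xi. \tag{15}$$

**Step 6: integration over $\xi$.** For a fixed past and fixed $t_i$, the $i$-th constraint is affine in each of $c_i$ and $\xi$. Its gradient in $c_i$ is $z_i\ne0$. Its gradient in $\xi$, along the solution space of the earlier constraints, has norm $d_i>0$. By the coarea formula, applied for $i=0,\dots,j$ in turn, each factor $\delta$ in (15) may be integrated in $\xi$ instead of $c_i$.

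The resulting integral over $\xi$ is at most the maximum density of the Gaussian vector $(\langle a_i,\xi\rangle)_{i\le j}$, with the rows held fixed. By (c), this maximum is
$$\Big(\frac{4J}{2\pi\nu^2}\Big)^{(j+1)/2}\prod_{i=0}^jd_i^{-1}\le\nu^{-(j+1)}=e^{O(J\log\Lambda)}.$$
Together with (14), this gives
$$\mathbb P(\mathcal F_j\cap\mathcal R)\le\exp\big(O(J\log\Lambda)-\Omega(J\Lambda^{1/4})\big).$$
The sum over $0\le j\le J$ is $o(1)$. □

### D.6 Conclusion of the Proof

Take $j$ from Lemma 3, and note that $j\le J\le m/2$. If $\|P_{L_J}z\|\le\eta$ and $\|\xi\|\le2\nu$, then
$$\big\|z-z_j/\|z_j\|\big\|\le2\eta+2\nu<1/10.$$
So $\mathbb P(\mathcal E_j^c)=o(1)$ by Lemma 4. Lemmas 3 and 4 also give
$$\mathbb E\min\{1,2\sqrt m\,\kappa_j\}\le\mathbb P(N_J\ge N)+2\sqrt m\,\mathbb E[\kappa_j\mathbf 1\{N_j<N\}]=o(1).$$
Theorem 4 now yields $\mathbb P(\text{benign})=o(1)$, uniformly over all regularizers.

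Finally, let $\pi$ be the law of $z$ conditioned on $\|\xi\|\le2\nu$. This changes probabilities by $o(1)$ and ensures $1\le\|z\|\le1+o(1)$. Together with D.2, this proves Theorem 5. □
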